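# On the Doubly Exponential Complexity of Near-Optimal Policies for Piecewise Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear pieces a near-optimal policy can need when the dynamics is piecewise linear. Dong, Luo and Ma constructed MDPs with constantly many pieces in which 92% of the optimal reward requires $\exp(\Omega(H))$ pieces, where $H$ is the effective horizon. We show that with a continuous action and random transitions, the answer is doubly exponential.

Our dynamics is one fixed ReLU network, driven by a scalar action and a fair coin. Any prescribed constant fraction of the optimal reward can require $\exp(\exp(\Omega(H/\log H)))$ pieces. Policy networks of arbitrary depth therefore need $\exp(\Omega(H/\log H))$ units, with no complexity assumption. For one-dimensional models of size $O(H^2)$ we prove the bound $\exp(\exp(\Omega(H)))$, and we match it with an upper bound in every fixed dimension. Without randomness, or with a small finite action set, $\exp(\mathrm{poly}(H))$ pieces always suffice.

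## 1 Introduction

A deep reinforcement learning algorithm may use a neural network to represent the dynamics, the $Q$-function, or the policy. These objects can have very different sizes. Dong, Luo and Ma (2019, Theorem 4.3) made this precise with a deterministic MDP on an interval, with two actions and at most three linear pieces per action. Every piecewise linear policy earning $0.92$ times the optimal reward in their MDP has $\exp(\Omega(H))$ pieces. This rules out networks of constant depth and polynomial width.

A singly exponential piece count is no obstacle to deep networks, since $n$ units can produce $2^{\Omega(n)}$ pieces. Indeed, the optimal policy in that example reads one binary digit of the state, which takes $O(H)$ units. Dong, Luo and Ma ask what happens with higher-dimensional states, continuous actions, stochastic dynamics and other architectures. How complex can a near-optimal policy be forced to be in those settings?

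Our main finding is that the number of pieces can be *doubly exponential* in the horizon, even when the dynamics and the reward are fixed and the policy only has to earn a small fraction of the optimum.

The environment asks the agent for the value of a sawtooth function with more than $2^{2^k}$ teeth. The dynamics has no time to compute this value. It instead checks the answer in $O(k\log k)$ steps by an interactive proof, in which actions are the messages and transition noise supplies the challenges.

Our contributions are as follows.

1. We give a fixed model with an eight-dimensional state for which a prescribed constant fraction of the optimal reward requires $\exp(\exp(\Omega(H/\log H)))$ pieces (Theorem 4.4). A doubly exponential bound persists for the fraction $2^{-\sqrt H}$.
2. We deduce size lower bounds for networks of any depth with arbitrary real weights, including sigmoid and attention networks. We also obtain lower bounds for $Q$-functions (Corollaries 4.5 and 4.6).
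3. For models of size $O(H^2)$, we determine the worst-case number of pieces to be $\exp(\exp(\Theta(H)))$, already in dimension one (Theorems 4.7 and 4.8).
4. We show that the change of setting is necessary. A constant-size model admits near-optimal policies with $\exp(\mathrm{poly}(H))$ pieces if it is deterministic, has finitely many actions, or is one-dimensional (Theorem 4.8).

## 2 Related Work

**Comparisons with Prior Theoretical Work.**

- **Piecewise linear MDPs.** The closest result is that of Dong, Luo and Ma (2019), and we know of no larger published bound on the number of pieces needed for constant-factor optimality. Theorem 4.8(a) shows that its exponential order is optimal for deterministic models at error proportional to $H$. Exact infinite-horizon value functions can have infinitely many pieces, both in that paper and in Cordiano, He and De Schutter (2026). This alone gives no bound for approximation.
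- **Circuit complexity.** Zhu, Huang and Russell (2024) give models in $\mathsf{AC}^0$ whose optimal $Q$-functions are outside $\mathsf{AC}^0$. Feng and Zhong (2024) give models in $\mathsf{AC}^0$ whose optimal policies and values are $\mathsf{NP}$-complete. Allender et al. (2002) use interactive proofs to exclude small approximately optimal policies for factored MDPs, under a complexity assumption. The state dimension grows in all three works. Our bounds are unconditional and hold in fixed dimension, but they concern real-valued states and imply no Boolean circuit lower bound.

**Related Techniques.** Guessing a midpoint and recursing on one half underlies the doubly exponential bounds for quantifier elimination (Davenport and Heintz, 1988; Weispfenning, 1988). Ivanov and de Rougemont (1999) showed that real messages let a verifier with only addition and comparisons recognize a language outside parallel polynomial time.

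Our checking procedure is the halving protocol of Pietrzak (2019), run in the group $\mathbb R/\mathbb Z$. That protocol is unsound in groups with elements of small order. The idea of removing such errors with a highly divisible multiplier appears in Hoffmann et al. (2022). We prove the version we need, with a factorial multiplier, in Lemma C.1.

Storing a program in the digits of a real number follows Siegelmann and Sontag (1995). The use of sawtooth functions and crossing numbers follows Telgarsky (2016).

## 3 Preliminaries

**Markov Decision Process.** States lie in $[0,1]^d$, actions in $[0,1]$, and rewards $r(s,a)$ in $[0,1]$. The transitions are $s_{h+1}=f(s_h,a_h,w_h)$, where the $w_h$ are i.i.d. on a finite set $\mathcal W$ and $w_h$ is drawn after $a_h$ is chosen. The discount factor is $\gamma=1-1/H$ for an integer $H\ge2$. Given an initial distribution, put
$$\eta(\pi)=\mathbb E\sum_{h\ge1}\gamma^{h-1}r(s_h,a_h).$$
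The optimal quantities $\eta^\star,V^\star,Q^\star$ are suprema over all measurable policies, including randomized and history-dependent ones.

**Bellman Equation.** The truncated values are $V_0=0$ and
$$Q_t(s,a)=r(s,a)+\gamma\,\mathbb E_wV_{t-1}(f(s,a,w)),\qquad V_t(s)=\sup_aQ_t(s,a).$$
They satisfy $0\le V_{t-1}\le V_t\le H$ and $V^\star\le V_t+\gamma^tH$.

**Neural Networks.** A function has at most $n$ *pieces* if its domain can be partitioned into $n$ convex sets on each of which it is affine. Continuity is not required. A feedforward network with $n$ ReLU units has at most $2^n$ pieces, one per activation pattern. This holds for any depth and any skip connections.

**Problem Setting and Notations.** A finite family of hyperplanes cuts a box into *cells*, on which the signs ($-$, $0$ or $+$) of all the defining affine functions are constant. In dimension $d$, a family of $n$ hyperplanes gives at most $(2n+1)^d$ cells. A function has *complexity* at most $n$ if it is affine on every cell of such a family.

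A model $(f,r)$ has *size* at most $m$, where $m\ge2$, if $|\mathcal W|\le m$ and one family of $m$ hyperplanes makes $r$ and every $f(\cdot,\cdot,w)$ affine on each cell. A finite action set is represented by splitting $[0,1]$ into intervals within which $f$ and $r$ do not depend on $a$.

The *crossing number* $z(g)$ of $g:[0,1]\to\mathbb R$ is the least $z$ such that, for every $\theta$, the domain splits into at most $z$ intervals on which $\mathbb I[g>\theta]$ is constant. A function with $n$ pieces has $z(g)\le2n$. Finally, let
$$N_j=2^{2^j},\qquad \tau(t)=2\operatorname{dist}(t,\mathbb Z).$$

## 4 Approximability of Policies and $Q$-functions

### 4.1 A fixed model with a doubly exponentially oscillating $Q$

The state is $s=(\bar x,\bar y,x,y,x',y',p,c)\in[0,1]^8$, and $w\in\{0,1\}$ is a fair coin. The coordinate $c$ stores a program, and $p$ records failed checks. In the following instructions, assignments are simultaneous and unmentioned coordinates are unchanged.

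| $i$ | Instruction | Effect |
|---|---|---|
| 0 | IDLE | none |
| 1 | GUESS | $y'\gets a$ |
| 2 | CLAIM | $\bar y\gets a$ |
| 3, 4 | MUL$_b$, $b=0,1$ | $x\gets(x+b\bar y)/2$ |
| 5 | FOLD | $x\gets1-\lvert 2x-1\rvert$ |
| 6 | DIFF | $x\gets\lvert x-y'\rvert$ |
| 7 | DOUBLE | $p\gets\max(p,x-1/2)$, $\ x\gets\min(2x,1)$ |
| 8 | LOAD | $(x,y)\gets(\bar x,\bar y)$ |
| 9 | SPLIT | $(x,y,x',y')\gets(x,a,a,y)$ |
| 10 | MIX | $(x,y)\gets\big((x+wx')/2,\ (y+wy')/2\big)$ |
| 11 | BASE | $x\gets\lvert y-2x\rvert/2$ |
| 12 | FLAG | $p\gets\max(p,x)$ |

**Definition 4.1.** Let $g_i(s,a,w)\in[0,1]^8$ perform instruction $i$ and replace $c$ by $25c-2i$, clipped to $[0,1]$. With the subtraction and the positive part applied coordinatewise, define
$$f(s,a,w)=\sum_{i=0}^{12}\Big[g_i(s,a,w)-2\operatorname{dist}\big(25c,[2i,2i+1]\big)\Big]_+,\qquad r(s,a)=\mathbb I[p+c\le0].$$

At most one summand is nonzero, so $f$ maps into the cube. Also $f=g_i$ whenever $25c\in[2i,2i+1]$. Since $wx'=\min(w,x')$ and $wy'=\min(w,y')$, the map $f$ is a fixed ReLU network with rational weights. Neither $f$ nor $r$ depends on $H$.

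**Definition 4.2.** Given $H$ and $\rho\in(0,1]$, set
$$R=\lceil\log_2(8/\rho)\rceil,\qquad\delta=2^{-R},\qquad k=\Big\lfloor\frac{H}{24R\log_2H}\Big\rfloor,$$
and assume $k\ge1$. Let $M=2^\ell$ be the power of two in $[4k,8k)$, and write $M!=\sum_{i=1}^{M\ell}b_i2^{i-1}$ in binary. With exponents denoting repetition, the program consists of the *comparison*
$$\text{GUESS},\ \text{CLAIM},\ \text{MUL}_{b_1},\dots,\text{MUL}_{b_{M\ell}},\ \text{FOLD}^{M\ell+1},\ \text{DIFF},\ \text{DOUBLE}^R,$$
followed by $R$ copies of the *audit*
$$\text{LOAD},\ (\text{SPLIT},\text{MIX}^\ell)^k,\ \text{BASE},\ \text{FOLD}^{k\ell+2},\ \text{FLAG}.$$
Let $i_1,\dots,i_L$ be its instruction numbers, and put $\kappa=\sum_{t=1}^L2i_t\,25^{-t}$. The MDP $\mathcal M_{H,\rho}$ has the model of Definition 4.1 and starts at
$$s_\xi=(\xi,0,0,0,0,0,0,\kappa),\qquad \xi\sim\mathrm{Unif}[0,1].$$

Apart from the discount factor, only $\kappa$ depends on $H$ and $\rho$. It is a rational number with $O(H)$ digits.

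**Theorem 4.3.** *Let $F=M!\,N_k$. In $\mathcal M_{H,\rho}$ we have $\eta^\star=\gamma^LH\ge H/4$, and for all $\xi,a\in[0,1]$,*
$$Q^\star(s_\xi,a)=\eta^\star\ \text{ if }|a-\tau(F\xi)|\le\delta,\qquad Q^\star(s_\xi,a)\le\delta\eta^\star\ \text{ otherwise.}$$

*Proof Sketch.* The agent supports its guess with a claim $\bar y\equiv N_k\xi\pmod1$. Since $N_j=N_{j-1}^2$, a midpoint turns a claim about multiplication by $N_j$ into two claims about $N_{j-1}$. The coins merge these into one random integer combination. After $k$ rounds the multiplier is $2$, and the dynamics can check the claim directly.

An error with a small denominator, such as $1/2$, may disappear during the merging. However, an error that disappears with probability above $2k/M$ must be a multiple of $1/M!$. Such errors do not affect the comparison, which uses only $M!\,\bar y$ modulo one. Appendix A.1 gives the full proof.

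### 4.2 The approximability of the policy and the $Q$-function

The following is our main theorem.

**Theorem 4.4.** *Every piecewise linear policy $\pi$ for $\mathcal M_{H,\rho}$ with $\eta(\pi)\ge\rho\,\eta^\star$ has at least*
$$\rho\cdot2^{2^k}\ \text{ pieces},\qquad k=\Big\lfloor\frac{H}{24\lceil\log_2(8/\rho)\rceil\log_2H}\Big\rfloor.$$
*More generally, suppose a policy earns at least $\rho\,\eta^\star$, takes first action $g(\xi)$, and acts arbitrarily afterwards. Then $z(g)\ge4\rho\,2^{2^k}$. If the first action also depends on an independent random seed, this bound holds for some value of the seed.*

For fixed $\rho$, the bound is $\exp(\exp(\Omega(H/\log H)))$. For $\rho=2^{-\sqrt H}$, it is $\exp(\exp(\Omega(\sqrt H/\log H)))$. The reason is that a function with few crossings can only guess the sawtooth blindly. The proof is in Appendix A.2.

**Corollary 4.5.** *A ReLU network policy of any depth with $\eta(\pi)\ge\rho\,\eta^\star$ has at least $2^k-\log_2(1/\rho)$ units. For fixed $\rho$, any straight-line program computing such a policy from real constants and the operations*
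$$+,\quad-,\quad\times,\quad\div,\quad\exp,\quad\log,\quad\sqrt{\cdot},\quad\mathbb I[\,\cdot>0]$$
*has length $\exp(\Omega(H/\log H))$.*

The second statement covers sigmoid and tanh units, gating, normalization and softmax attention. The next corollary treats $Q$-functions. Both corollaries are proved in Appendix A.3.

**Corollary 4.6.** *Fix $\rho$. A piecewise linear function $Q$ has $\exp(\exp(\Omega(H/\log H)))$ pieces if either of the following holds in $\mathcal M_{H,\rho}$:*

1. *$Q$ is continuous, and the policy choosing the smallest maximizer of $Q(s,\cdot)$ earns at least $\rho\,\eta^\star$;*
2. *$\mathbb E_\xi|Q(s_\xi,0)-Q^\star(s_\xi,0)|\le\rho H/256$.*

If the model may grow polynomially, one state variable suffices and the logarithm disappears. The construction is in Appendix B. Unlike Definition 4.1, it uses coefficients of doubly exponential magnitude.

**Theorem 4.7.** *For $\rho\in(0,1]$ and $H\ge100/\rho$, there is an MDP with state space $[0,1]$, model size $O(H^2)$ and $\eta^\star\ge H/4$ in which every piecewise linear policy with $\eta(\pi)\ge\rho\,\eta^\star$ has at least $2^{2^{\lfloor\rho H/100\rfloor}}$ pieces.*

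### 4.3 Upper bounds on the number of pieces

**Theorem 4.8.** *Consider a model of size at most $m$ in dimension $d$. Let $\varepsilon\in(0,1)$ and $T=\lceil H\ln(2/\varepsilon)\rceil$. There is a stationary deterministic policy with $V^\pi\ge V^\star-\varepsilon H$ at every state and with at most $m^{2^{O(T)}}$ pieces. The number of pieces can instead be bounded by*

- *(a) $m^{O(T)}$, if the dynamics is deterministic;*
- *(b) $m^{O(T^2)}$, if there are at most $m$ actions;*
- *(c) $\Lambda^{O(T)}$, if $f$ and $r$ are $\Lambda$-Lipschitz in $s$ for the maximum norm, with $\Lambda\ge2$;*
- *(d) $\exp(T^{C_m})$, if $d=1$.*

*The implied constants depend only on $d$, and $C_m$ depends only on $m$.*

The proof is in Appendix A.4. When $\eta^\star\ge H/4$, an error of at most $\varepsilon H$ gives a ratio of at least $1-4\varepsilon$. For fixed $d$ and small fixed $\varepsilon$, the worst-case numbers of pieces are therefore as follows.

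| Model | Lower bound | Upper bound |
|---|---|---|
| Deterministic, constant size | $\exp(\Omega(H))$ (Dong, Luo and Ma) | $\exp(O(H))$ |
| Stochastic, constant size, $d\ge8$ | $\exp(\exp(\Omega(H/\log H)))$ | $\exp(\exp(O(H)))$ |
| Stochastic, size $O(H^2)$, $d\ge1$ | $\exp(\exp(\Omega(H)))$ | $\exp(\exp(O(H)))$ |

## 5 Discussions and Conclusion

Continuous actions and random transitions together raise the worst-case complexity of near-optimal policies by a full exponential. At that scale, depth no longer gives polynomial-size networks. Several questions remain.

1. For constant-size models, our bounds differ by a factor $\log H$ in the top exponent. Each round of the audit spends about $\log k$ coins to make its error probability $O(1/k)$. Is this cost necessary?
2. Optimal play in our examples uses exact real arithmetic, and we do not claim that planning in them is efficient. By Theorem 4.8(c), a doubly exponential bound needs a discontinuity or a very large Lipschitz constant. What is the sharp trade-off with the precision of the actions?
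3. Corollary 4.5 does not cover periodic activations with unbounded weights, which can represent our sawtooth. Is there a separation for such networks?

## Appendix A Omitted Proofs in Section 4

### A.1 Proof of Theorem 4.3

**Execution.** If $c$ encodes a program whose first instruction is $i$, then $25c\in[2i,2i+1)$. The dynamics performs instruction $i$, and the new $c$ encodes the remaining program. Thus $c>0$ during the first $L$ steps. Afterwards $c=0$ and the state is constant.

Say that the agent *wins* if $p=0$ after $L$ steps. The return is $\gamma^LH$ on a win and zero otherwise. Since $p$ never decreases, winning means passing the comparison and every audit.

We have $\ell\ge2$ and $M<8k\le H$, so
$$L=2M\ell+4+R(2k\ell+k+6)\le18k\ell+6Rk\ell\le24Rk\log_2H\le H.$$
Consequently $\gamma^L\ge(1-1/H)^H\ge1/4$.

**The comparison.** The function $\tau$ is even and $1$-periodic, agrees with FOLD on $[0,1]$, and satisfies $\tau(\tau(t))=\tau(2t)$. Hence $j+1$ FOLD instructions send $x$ to $\tau(2^jx)$.

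Starting from $x=0$, the MUL instructions produce $x=M!\,\bar y/2^{M\ell}$. The FOLD instructions turn this into $\tau(M!\,\bar y)$. The $R$ DOUBLE instructions leave $p=0$ exactly when their input is at most $2^{-R}$. So the comparison is passed exactly when
$$|a_1-\tau(M!\,\bar y)|\le\delta.\tag{1}$$

**An audit.** A *round* is one SPLIT followed by $\ell$ MIX instructions. After $j$ rounds, define
$$E_j=M^j(y-N_{k-j}\,x).$$
Every audit starts with the same value $E_0=\bar y-N_k\xi$.

Consider round $j$, with current pair $(x,y)$ and SPLIT action $a$. Put $N=N_{k-j}$ and
$$u_j=M^{j-1}(a-Nx),\qquad v_j=M^{j-1}(y-Na).$$
Because $N^2=N_{k-j+1}$,
$$E_{j-1}=Nu_j+v_j.\tag{2}$$
Let $w_1,\dots,w_\ell$ be the coins of the MIX instructions, and put $\alpha_j=\sum_iw_i2^{i-1}$. This number is uniform on $\{0,\dots,M-1\}$ and independent of the history up to the SPLIT. The MIX instructions ignore the actions and produce the pair
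$$\Big(\frac{x+\alpha_ja}{M},\ \frac{a+\alpha_jy}{M}\Big).$$
Therefore
$$E_j=u_j+\alpha_jv_j.\tag{3}$$
After round $k$, BASE and the FOLD instructions compute $\tau(M^k(y-2x))=\tau(E_k)$. The audit is passed exactly when $E_k\in\mathbb Z$.

**A correct guess.** Suppose $|a_1-\tau(F\xi)|\le\delta$. The agent claims $\bar y=N_k\xi\bmod1$. Then (1) holds and $E_0\in\mathbb Z$. In round $j$ it plays $a=N_{k-j}x\bmod1$, which makes $u_j$ an integer. By (2), (3) and induction, all $v_j$ and $E_j$ are integers. The agent wins surely. A correct guess exists for every $\xi$, so $\eta^\star=\gamma^LH$.

**An incorrect guess.** Suppose $|a_1-\tau(F\xi)|>\delta$, and condition on the claim $\bar y$. If $M!\,E_0\in\mathbb Z$, then $\tau(M!\,\bar y)=\tau(F\xi)$, so (1) fails.

Otherwise, (2) and (3) allow us to apply Lemma C.1. Conditionally on everything before it, each audit is passed with probability at most $2k/M\le1/2$. The agent wins with probability at most $2^{-R}=\delta$. ∎

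### A.2 Proof of Theorem 4.4

Let $g(\xi)$ be the first action. Theorem 4.3 and Lemma C.2, with $\phi(\xi)=\tau(F\xi)$, give
$$\frac{\eta(\pi)}{\eta^\star}\le\delta+\Pr\big[|g(\xi)-\phi(\xi)|\le\delta\big]\le4\delta+\frac{3z(g)}F.\tag{4}$$
Since $\delta\le\rho/8$, a ratio of at least $\rho$ forces $z(g)\ge\rho F/6$. As $M\ge4$, this is at least $4\rho N_k$.

If $\pi$ has $n$ pieces, its restriction to the segment $\{s_\xi\}$ has at most $n$ pieces. Thus $n\ge z(g)/2\ge\rho N_k$. For a randomized policy, some value of the seed gives conditional expected return at least $\rho\,\eta^\star$, and (4) applies to that value. ∎

### A.3 Proofs of Corollaries 4.5 and 4.6

*Proof of Corollary 4.5.* For a ReLU network with $n$ units, Theorem 4.4 gives $2^n\ge\rho\,2^{2^k}$.

For programs we follow Karpinski and Macintyre (1997) in using Khovanskii's theorem (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004). We need this special case: the common zero set in $\mathbb R^n$ of finitely many polynomials of degree at most three in $t_1,\dots,t_n,e^{t_1},\dots,e^{t_n}$ has at most $2^{Cn^2}$ connected components, for an absolute constant $C$.

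Take a program of length $n$, defined at every $s_\xi$, and append a comparison of its output with a threshold $\theta$. Fix the outcomes of all comparisons, in one of at most $2^{n+1}$ ways. Introduce a variable for $\xi$ and for every intermediate value.

Using a new variable $b$ each time, express $t>0$ by $tb^2=1$, express $t\ge0$ by $t=b^2$, and express $t\ne0$ by $tb=1$. Division, logarithm and square root are expressed through their inverse operations and these conditions. The set of $\xi\in[0,1]$ producing the fixed outcomes is then a projection of a zero set of the above form, in $O(n)$ variables. It is a union of $2^{O(n^2)}$ intervals.

Summing over the outcomes gives $z(g)\le2^{O(n^2)}$. For fixed $\rho$, Theorem 4.4 yields $n=\Omega(2^{k/2})$. ∎

*Proof of Corollary 4.6.* Let $Q$ have $n$ pieces.

In case 1, restrict $Q$ to the square $\{(s_\xi,a)\}$, and draw the at most $n^2$ lines on which two of its affine formulas agree. On each cell, any two formulas agree everywhere or nowhere. Cells are connected and $Q$ is continuous, so $Q$ follows one formula on each cell. By Lemma C.3, the smallest maximizer has $(2n)^{O(1)}$ pieces as a function of $\xi$. Theorem 4.4 gives the claim.

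In case 2, consider the $F$ periods of $\tau(F\xi)$. In each period, $Q^\star(s_\xi,0)$ equals $\eta^\star$ on a fraction $\delta\le1/8$ of the points and is at most $\eta^\star/8$ on the rest. If $\mathbb I[Q(s_\xi,0)>\eta^\star/2]$ is constant inside a period, the mean error on that period is at least $\delta\eta^\star/2$. This happens in all but at most $2n$ periods.

The allowed error is at most $\delta\eta^\star/4$, because $\delta>\rho/16$ and $\eta^\star\ge H/4$. Hence $1-2n/F\le1/2$, that is, $n\ge F/4$. ∎

### A.4 Proof of Theorem 4.8

It suffices to find a policy with the stated number of pieces such that
$$Q_T(s,\pi(s))\ge V_T(s)-\varepsilon/2\quad\text{for all }s.\tag{5}$$
Indeed, since $V_T\ge V_{T-1}$, inequality (5) implies
$$r(s,\pi(s))+\gamma\,\mathbb E_wV_T(f(s,\pi(s),w))\ge V_T(s)-\varepsilon/2.$$
Iterating gives $V^\pi\ge V_T-\varepsilon H/2\ge V^\star-\varepsilon H$.

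If $Q_T$ has complexity at most $n\ge2$, then Lemma C.3 with $\theta=\varepsilon/(2H)$ gives a policy satisfying (5) with $n^{O(1)}$ pieces.

**The general bound.** Let $n_t\ge1$ bound the complexity of $V_t$, with $n_0=1$. Pull back the hyperplanes of $V_{t-1}$ by every affine piece of every $f(\cdot,\cdot,w)$, and add the hyperplanes of the model. This shows that
$$Q_t\text{ has complexity at most }m+m(2m+1)^{d+1}n_{t-1}.\tag{6}$$
By Lemma C.3 we may take $n_t\le(mn_{t-1})^{O(1)}$. Hence $Q_T$ has complexity $m^{2^{O(T)}}$.

**(a) Deterministic dynamics.** Fix one of the $m^{O(T)}$ sequences of $T$ cells of the model. Consider the condition that actions $a_1,\dots,a_T\in[0,1]$, played from $s$, visit these cells and earn at least $Hv$. It is a system of at most $4mT$ weak or strict linear inequalities. Write it as $A\mathbf a\le b(s,a_1,v)$, with some rows strict, where $\mathbf a=(a_2,\dots,a_T)$ and $b$ is affine.

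By Motzkin's transposition theorem (Schrijver, 1986, Chapter 7), the system is solvable in $\mathbf a$ exactly when $\omega^\top b\ge0$ for all $\omega\ge0$ with $\omega^\top A=0$, with strict inequality whenever $\omega$ is positive on a strict row. It suffices to test the extreme rays of this cone. Each is determined by its support, which has at most $T$ elements. So there are at most $\sum_{i\le T}\binom{4mT}{i}\le(4em)^T$ tests.

It follows that the indicator $\chi(s,a_1,v)$ that some continuation earns at least $Hv$ in $T$ steps is constant on the cells of $m^{O(T)}$ hyperplanes. Since
$$Q_T(s,a_1)=\sup_{v\in[0,1]}Hv\,\chi(s,a_1,v),$$
Lemma C.3 shows that $Q_T$ has complexity $m^{O(T)}$.

**(b) Finitely many actions.** Form the tree of action and noise sequences of length at most $T$. It has $m^{O(T)}$ nodes. We refine a convex partition of the root states $2T$ times.

First go down the tree. Suppose that on one part, all states at depth $t$ are affine in the root state. Pull back the hyperplanes of the model for every such node and every action. This cuts the part into $m^{O(T)}$ parts on which the rewards and next states are affine.

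Then go up the tree. Suppose that on one part, all optimal continuation values at depth $t+1$ are affine. Compare every pair of actions at every node of depth $t$. This cuts the part into $m^{O(T)}$ parts on which best actions are constant and the values at depth $t$ are affine.

The final partition has $m^{O(T^2)}$ parts, and on each part one action maximizes $Q_T$.

**(c) Lipschitz models.** By induction, $Q_T(\cdot,a)$ and $V_T$ have Lipschitz constant at most $\Lambda+\dots+\Lambda^T\le2\Lambda^T$. Partition the states into cubes of side at most $\varepsilon/(16\Lambda^T)$. On each cube, use an action that maximizes $Q_T$ to within $\varepsilon/4$ at one of its points. Then (5) holds. There are $\Lambda^{O(T)}$ cubes, since $1/\varepsilon\le e^T$.

**(d) One dimension.** We construct finite sets $\mathcal B_t\subset\mathbb R$ of breakpoints and finite sets $\Phi_t$ of affine functions such that:

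- $V_t$ is convex on each component of $[0,1]\setminus\mathcal B_t$;
- at every point, $V_t$ agrees with some member of $\Phi_t$.

Start with $\mathcal B_0=\emptyset$ and $\Phi_0=\{0\}$. For the inductive step, draw the lines of the model and the lines $a=0$ and $a=1$. Add all lines $\psi(s,a)=b$, where $b\in\mathcal B_{t-1}$ and $\psi$ is a nonconstant affine piece of some $f(\cdot,\cdot,w)$. Then $Q_t$ is convex on each cell. Let $\mathcal B_t$ consist of the $s$-coordinates of all crossing points, and write the nonvertical lines as $a=\lambda_i(s)$.

Over a component of $[0,1]\setminus\mathcal B_t$, the $\lambda_i$ have a fixed order. There $V_t$ is the supremum of the convex functions
$$s\mapsto Q_t\big(s,(1-\theta)\lambda_i(s)+\theta\lambda_{i'}(s)\big),$$
where $\theta\in[0,1]$ and $\lambda_i,\lambda_{i'}$ are consecutive lines in the action interval. This proves the first property.

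At every point, $Q_t$ agrees with one of the finitely many affine functions
$$G=r_0+\gamma\sum_w\Pr[w]\,\varphi_w\circ\psi_w,$$
where $r_0$ and $\psi_w$ are pieces of the model and $\varphi_w\in\Phi_{t-1}$. For fixed $s$, convexity on the cells shows that $\sup_aQ_t(s,a)$ is approached along actions tending to some $\lambda_i(s)$. Along a subsequence, $G$ is fixed. So the second property holds with $\Phi_t$ the set of all functions $G(s,\lambda_i(s))$.

It remains to count. The lines have $O_m(1)$ normal vectors, which do not depend on $t$. Hence there is a list of $O_m(1)$ reals, independent of $t$, such that every new number is a linear combination of $O_m(1)$ terms with coefficients from the list. The terms are:

- for a breakpoint: $1$ and old breakpoints;
- for a slope: $1$ and old slopes;
- for an intercept: $1$, old intercepts, old slopes, old breakpoints, and products of an old slope with an old breakpoint.

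By induction, first the breakpoints and slopes, and then the intercepts, are integer polynomials in the listed reals, of degree $O(t)$ and with coefficients bounded by $2^{O_m(t)}$. For $t\le T$ there are $\exp(T^{O_m(1)})$ such polynomials.

Finally, $V_t$ is continuous outside $\mathcal B_t\cup\{0,1\}$, so there it can change formula only where two members of $\Phi_t$ cross. Its complexity is at most $|\mathcal B_t|+2+|\Phi_t|^2$. Now apply (6). ∎

## Appendix B Extension to One-Dimensional States

*Proof of Theorem 4.7.* Keep $\delta$ from Definition 4.2, so that $\rho/16<\delta\le\rho/8$. In this appendix, set
$$M=\lfloor H/2\rfloor,\qquad k=\lfloor\rho H/100\rfloor,\qquad U_j=M^2N_j,\qquad F=U_k.$$
Since $M\ge H/3$, we have $2k/M\le0.06\rho<\delta$. The noise $w$ is uniform on $\{0,\dots,M-1\}$.

A state is a stage together with a number in a closed interval belonging to that stage. Embed these intervals affinely and disjointly in $[0,1/2]$. Every other point of $[0,1]$ is absorbing. *Winning* means moving to $1$, and *losing* means moving to $3/4$. The reward is $\mathbb I[s=1]$.

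An action $a$ *selects* the element $\min(\lfloor na\rfloor,n-1)$ of $\{0,\dots,n-1\}$. The stages are visited in the following order.

1. **Guess.** The number is $\xi\in[0,1]$, initially uniform. The action selects $b\in\{0,\dots,1/\delta-1\}$. The state moves to the $b$-th copy of the next stage and keeps $\xi$.
2. **Claim.** Set $E=Fa$. The agent loses unless $b\delta\le F\xi-E<(b+1)\delta$. From now on the number is $E\in[0,F]$.
3. **Divide**, for $i=1,\dots,M$. The action selects $b'\in\{0,\dots,i-1\}$, and $E\gets(E+b')/i$. This stays in $[0,F]$.
4. **Halve**, for $j=k,\dots,1$. Here $E\in[0,U_j]$. Put $B=\sqrt{U_j}=MN_{j-1}$, $v=Ba$ and $u=E-Bv$. The agent loses unless $0\le u\le B$. Otherwise $E\gets u+wv$, which lies in $[0,MB]=[0,U_{j-1}]$.
5. **Test.** Here $E\in[0,2M^2]$. The agent wins if $E$ is an integer and loses otherwise.

There are $O(H)$ stages. All selections and tests are described by $O(H^2)$ lines in the state-action plane, and for each $w$ the transition is affine on the resulting cells. So the model has size $O(H^2)$. A win takes exactly $L=M+k+3\le H$ steps.

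Let $\phi(\xi)=F\xi\bmod1$. The agent can guess $\phi(\xi)$ and claim $E=\lfloor F\xi\rfloor$. It then selects $b'\equiv-E\pmod i$ at each division and takes $v=\lfloor E/B\rfloor$ at each halving. All checks pass and $E$ remains an integer, so it wins surely. Hence $\eta^\star=\gamma^LH\ge H/4$.

Now suppose $|a_1-\phi(\xi)|>\delta$. Then $\phi(\xi)\notin[b\delta,(b+1)\delta)$, so a claim that passes stage 2 is not an integer. Let $E_0$ be the number after the divisions. Then $M!\,E_0$ differs from the claim by an integer, so $M!\,E_0\notin\mathbb Z$.

In each halving stage, $E=u+Bv$ with $B$ an integer. Lemma C.1 therefore applies; after a loss, we continue its game arbitrarily. The agent wins with probability at most $2k/M\le\delta$.

Inequality (4) thus holds for this MDP and this $\phi$. A policy with ratio at least $\rho$ has at least $\rho F/12=\rho M^2N_k/12\ge N_k$ pieces. ∎

## Appendix C Technical Lemmas

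**Lemma C.1.** *Fix integers $M\ge2$, $k\ge1$ and a real $E_0$. In round $j=1,\dots,k$, a player who knows the past chooses reals $u_j,v_j$ with $E_{j-1}\in\mathbb Zu_j+\mathbb Zv_j$. Then a fresh uniform $\alpha_j\in\{0,\dots,M-1\}$ is drawn, and $E_j=u_j+\alpha_jv_j$. If $M!\,E_0\notin\mathbb Z$, then $\Pr[E_k\in\mathbb Z]\le2k/M$.*

*Proof.* For a prime $q$, let $\nu(n)$ be the exponent of $q$ in a nonzero integer $n$. Let $D(t)$ be its exponent in the reduced denominator of $t$, with $D(t)=\infty$ for irrational $t$. For integers $n,n'$,
$$D(nt+n't')\le\max\{D(t),D(t')\},\qquad D(t)\le D(nt)+\nu(n)\quad(n\ne0).$$
By the hypothesis on $E_0$, we can fix $q$ with $D(E_0)\ge\nu(M!)+1$.

Let $\beta_j$ be the smallest minimizer of $D(u_j+\beta v_j)$ over $\beta\in\{0,\dots,M-1\}$. It is determined before $\alpha_j$ is drawn. So the probability that $\alpha_j=\beta_j$ for some $j$ is at most $k/M$.

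Put $X_j=\nu(\alpha_j-\beta_j)$ if $\alpha_j\ne\beta_j$, and $X_j=0$ otherwise. Suppose $\alpha_j\ne\beta_j$. The identity
$$(\alpha_j-\beta_j)v_j=E_j-(u_j+\beta_jv_j)$$
and the choice of $\beta_j$ give $D(v_j)\le D(E_j)+X_j$. The same bound holds for $u_j=E_j-\alpha_jv_j$, and hence for $E_{j-1}$.

Thus, if $E_k\in\mathbb Z$ and $\alpha_j\ne\beta_j$ for all $j$, then $\sum_jX_j\ge D(E_0)\ge\nu(M!)+1$. On the other hand,
$$\mathbb E[X_j\mid\beta_j]=\frac{\nu\big(\beta_j!\,(M-1-\beta_j)!\big)}M\le\frac{\nu(M!)}M.$$
By Markov's inequality, the event $\sum_jX_j\ge\nu(M!)+1$ has probability at most $k/M$. Adding the two probabilities proves the lemma. ∎

**Lemma C.2.** *Let $\phi$ have period $1/F$ and map the uniform distribution on a period to the uniform distribution on $[0,1]$. Let $1/\delta$ be a positive integer. For $g:[0,1]\to[0,1]$ and uniform $\xi\in[0,1]$,*
$$\Pr\big[|g(\xi)-\phi(\xi)|\le\delta\big]\le3\delta+3z(g)/F.$$

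*Proof.* Overlay the partitions for the thresholds $\delta,2\delta,\dots,1-\delta$. Apart from finitely many points, this gives at most $z(g)/\delta$ intervals $J$, on each of which $g$ stays in a range of length $\delta$. On $J$, the event forces $\phi$ into a fixed interval of length $3\delta$. Since $J$ is covered by at most $F|J|+1$ periods, the event has measure at most $3\delta(|J|+1/F)$ in $J$. Sum over $J$. ∎

**Lemma C.3.** *Let $G:[0,1]^d\times[0,1]\to[0,\infty)$ have complexity at most $n\ge2$, and let $\theta\in(0,1)$. Then $\bar G(s)=\sup_aG(s,a)$ has complexity at most $n^{C}$, where $C$ depends only on $d$. Some $\pi:[0,1]^d\to[0,1]$ of complexity at most $n^C$ satisfies $G(s,\pi(s))\ge(1-\theta)\bar G(s)$ everywhere. If $G$ is continuous, its smallest maximizer also has complexity at most $n^C$.*

*Proof.* Add the hyperplanes $a=0$ and $a=1$, and write those involving $a$ as graphs $a=\lambda_i(s)$. Let $G_j$ be the $n^{O(1)}$ affine formulas of $G$. Cut the state cube by the hyperplanes not involving $a$, and by all equations
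$$\lambda_i(s)=\lambda_{i'}(s),\qquad G_j(s,\lambda_i(s))=G_{j'}(s,\lambda_{i'}(s))$$
that define hyperplanes. This uses $n^{O(1)}$ hyperplanes.

Over a resulting cell $P$, the $\lambda_i$ have a fixed order. So $P\times[0,1]$ splits into graphs and open bands, on each of which $G$ has one affine formula. The supremum across a band is approached at one of its ends.

All comparisons between the resulting candidates are constant on $P$. Hence one graph, or one end of one band, gives $\bar G(s)=G_j(s,\lambda_i(s))$ throughout $P$.

For a graph, take $\pi=\lambda_i$. For a band with other end $\lambda_{i'}$, take $\pi=(1-\theta)\lambda_i+\theta\lambda_{i'}$. Since $G_j\ge0$ at that other end, $G(s,\pi(s))\ge(1-\theta)\bar G(s)$.

If $G$ is continuous, the smallest maximizer is the lowest graph in the action interval that attains $\bar G$. This is the same graph throughout $P$. ∎
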